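# A Classification of Objective Functions for Temporal-Difference Learning with Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the objective functions with which a value function can be learned using arbitrary smooth approximators. Call an objective *sound* if the true value function minimizes it whenever that function can be represented. Two kinds of sound objective are known. Monte Carlo regression waits for the complete return. Projected Bellman errors bootstrap, and Maei et al. (2009) used one to obtain convergent nonlinear temporal-difference (TD) algorithms. We prove that there is no third kind. Among analytic functions of expected statistics of whole episodes, every sound objective is a function of Monte Carlo losses plus a quadratic form in an expected TD update, whose test functions we give explicitly. If the objective bootstraps at all, its Monte Carlo part is constant. An objective of this kind that sees only rewards, predictions and their derivatives cannot tell a constant predictor from the true one on a large class of problems, and gradient descent on it cannot train a network from small weights there. Giving up soundness and smoothness does not help: no such objective computed from $m$-step segments improves on the worst-case error of truncated Monte Carlo regression by more than a factor of seven. All results hold on-policy.

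## 1 Introduction

We ask what an algorithm should minimize in order to learn the value function of a fixed policy. TD learning (Sutton, 1988) bootstraps: it learns each prediction from later predictions, without waiting for the outcome. In general it does not follow the gradient of any function (Barnard, 1993). Reversible chains are an exception (Ollivier, 2018), but on other chains TD can diverge with nonlinear approximators, even on-policy (Tsitsiklis & Van Roy, 1997; Brandfonbrener & Bruna, 2020). This has prompted a long search for an objective that bootstraps and can be descended safely. Proposals include the squared TD error (Baird, 1995), the projected Bellman error (Antos et al., 2008; Sutton et al., 2009), its tangent-plane version (Maei et al., 2009), kernel losses (Feng et al., 2019) and generalized projected errors (Patterson et al., 2022; Elelimy et al., 2025). The first is biased. The others all measure the correlation of the TD error with some test functions, and overlook any error that those functions miss. To our knowledge, it has not been known whether an essentially different objective exists.

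In this paper we show that none does, within a class that is much larger than the one used in practice. An objective may use any smooth statistics of an entire episode, including derivatives of the approximator up to any fixed order. It may combine their expectations by any analytic function. If it is sound, then it has the form

$$\text{function of Monte Carlo losses}\;+\;\text{quadratic form in }\ \mathbb{E}\Big[\sum_t \delta_t h_t\Big],$$

where $\delta_t$ is the TD error and $h_t$ is computed from the past. The first term is constant unless every future reward receives its full discounted credit. Thus the form chosen by Maei et al. (2009) was forced, and its blind spots cannot be removed by a better formula, by multi-step returns or by eligibility traces.

The proof has three ingredients. First, a statistic whose mean vanishes whenever the predictions are correct is a weighted sum of TD errors. Second, when that statistic is the derivative of a loss, the symmetry of second derivatives forces the weights to be $1,\gamma,\gamma^2,\ldots$, and the sum telescopes into a Monte Carlo error. Third, mixing a small amount of one problem into another linearizes a general objective and reduces it to the case of a loss.

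Section 2 fixes notation, and Section 3 reviews known objectives and defines our class. Section 4 proves the classification. Section 5 derives its consequences for neural networks, and Section 6 treats objectives that are neither sound nor smooth.

## 2 Notation and Background

A *problem* is a Markov decision process together with the policy to be evaluated, which also generates the data. The discount factor $\gamma\in(0,1)$ is fixed. Until Section 6, problems are episodic. There is a finite state space $\mathcal S$ and a start distribution, and each state has a finitely supported law for the reward and the next state or termination. Episodes have bounded length, and every state is visited with positive probability. Each state $s$ has an observation vector $x(s)$.

Let $V^\pi$ be the value function and $P$ the substochastic transition matrix. Let $D$ be the diagonal matrix of the expected visit counts $d(s)$, let $\|V\|_D^2=V^\top DV$, and let $A=D(I-\gamma P)$. Since $\sum_s d(s)P(s,s')\le d(s')$, the Cauchy–Schwarz inequality gives

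$$V^\top AV\ge(1-\gamma)\|V\|_D^2. \tag{1}$$

An *approximator* is any family $V_\theta(s)$ that is smooth in $\theta\in\mathbb R^n$.[1] Fix $n\ge1$ and an order $k\ge1$. The *label* of a state is $o=(x,v,\xi)$, where $v=V_\theta(s)$ and $\xi$ lists the distinct partial derivatives of $V_\theta(s)$ of orders $1$ to $k$. The learner sees an *episode*

$$e=(o_0,r_1,o_1,\ldots,o_{T-1},r_T).$$

Set $v_T=0$. The TD error is $\delta_t=r_{t+1}+\gamma v_{t+1}-v_t$ and the return is $G_t=\sum_{i\ge t}\gamma^{i-t}r_{i+1}$, so that

$$G_t-v_t=\sum_{i=t}^{T-1}\gamma^{i-t}\delta_i. \tag{2}$$

A *history* is a prefix $H_t=(o_0,r_1,\ldots,o_t)$. We write $(H_t,r)$ for the episode that ends after $H_t$ with reward $r$. The *closing* of $H_t$ is the episode $\bar H_t=(H_t,v_t)$, in which $\delta_t=0$.

A finitely supported law on episodes is *fair* if $\mathbb E[\delta_t\mid H_t]=0$ for every history of positive probability. A law on the episodes that extend $H_j$ is *fair from $H_j$* if the same holds for $t\ge j$. We use two facts.

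**(F1)** If $V_\theta=V^\pi$, the law of the episode is fair. Conversely, every fair law arises in this way: take the histories as states, and note that backward induction gives $V^\pi(H_t)=v_t$.

**(F2)** Any history can be reached from any of its prefixes, with positive probability, by fair steps. At time $i$, take the prescribed step, with TD error $\delta_i$, with probability $1/2$. Otherwise terminate with reward $v_i-\delta_i$.

## 3 Objective functions for value prediction

Let $\phi_t=\nabla V_\theta(s_t)$, and let $\Phi_\theta$ be the Jacobian of $V_\theta$. We call $\theta$ a *TD solution* if the expected TD(0) update vanishes:

$$\mathbb E\Big[\sum_t\delta_t\phi_t\Big]=\Phi_\theta^\top A(V^\pi-V_\theta)=0. \tag{3}$$

Maei et al. (2009) project the Bellman error onto the tangent space of the approximator. Up to normalization, their mean-square projected Bellman error (MSPBE) is

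$$\mathbb E\Big[\sum_t\delta_t\phi_t\Big]^\top\mathbb E\Big[\sum_t\phi_t\phi_t^\top\Big]^{-1}\mathbb E\Big[\sum_t\delta_t\phi_t\Big]. \tag{4}$$

The classical alternative is regression on the return. A *Monte Carlo loss* is a function of the form

$$\ell(e)=c(e)+\sum_{t<T}\int_{G_t}^{v_t}\kappa_t(u)\,(u-G_t)\,du. \tag{5}$$

Here $c$ depends only on the observations and rewards, and $\kappa_t(u)$ depends only on $u$ and on the observations and rewards in $H_t$. Least squares is the case $\kappa_t=1$.

The work closest to ours is that of Jia and Zhou (2022). They derive both families from the martingale property of the true value function, whereas our question is whether the two families are exhaustive. For a single prediction of a mean, the sound losses were classified by Savage (1971); see also Banerjee et al. (2005). Sutton and Barto (2018, Section 11.6) showed that one particular objective, the unprojected Bellman error, cannot be learned from data.

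We consider all objectives of the following form. A *statistic* is a function on episodes that is twice continuously differentiable on the episodes of each length. No relation between different lengths is required.

**Assumption A1** There are a statistic $f$ with values in a real Hilbert space $\mathcal X$, an open convex set $O\subseteq\mathcal X$ and a real analytic $\Omega:O\to\mathbb R$ such that

$$J(\theta)=\Omega(\mathbb E[f(e)]) \tag{6}$$

whenever $\mathbb E[f]\in O$. The set $O$ contains the mean of $f$ under at least one fair law.

The MSPBE has this form, with $f=\sum_t(\delta_t\phi_t,\phi_t\phi_t^\top)$ and $\Omega(b,C)=b^\top C^{-1}b$ for positive definite $C$. So do its regularized and $\lambda$-return versions, the squared TD error and Monte Carlo regression. Losses with smooth kernels are obtained with an infinite-dimensional $\mathcal X$.

We call $J$ **sound** if, for every problem and every approximator, each $\theta$ in the domain of $J$ with $V_\theta=V^\pi$ is a global minimizer of $J$.

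We say that $J$ **bootstraps** if, for every history $H_j$,

$$\inf_{e\text{ extending }H_j}\ \gamma^{-T}\Big\|\frac{\partial^2 f}{\partial v_j\,\partial r_T}(e)\Big\|=0. \tag{7}$$

In words, a late reward can have much less influence on an early prediction than it has on the return. Sums of terms that each involve at most $m$ consecutive transitions satisfy (7), for any $m$. So do squared $\lambda$-return errors with $\lambda<1$, for which the derivative is $O((\gamma\lambda)^T)$. We call $f$ *one-step* if $f=\sum_t\varphi(o_t,r_{t+1},o_{t+1})$, where $o_T$ is a fixed terminal symbol.

## 4 Classification of Sound Objectives

Our first step is to remove the approximator from the picture. For a fixed problem, (6) is a function $\Psi(V,\xi)$ of the tables of predictions and derivatives. We call $J$ *critical* if, in every problem, the gradient of $\Psi$ vanishes at every point $(V^\pi,\xi)$ of its domain. A real statistic $g$ is critical if the objective $\mathbb E[g]$ is.

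**Lemma 1.** *A sound objective is critical. If $k=1$, it suffices that every $\theta$ with $V_\theta=V^\pi$ be a local minimizer.*

*Proof.* Any two tables are the labels of a single approximator at two parameter values, as one sees by joining two Taylor polynomials with a bump function. Soundness therefore makes $(V^\pi,\xi)$ a minimizer of $\Psi$ on an open set.

Now let $k=1$ and assume only local minimality. Then $\xi$ is a matrix $\Phi$ with columns $\Phi_i$. Let $g(\Phi)=\nabla_V\Psi(V^\pi,\Phi)$. For $\psi\in\mathbb R^{|\mathcal S|}$, take $V_\theta=V^\pi+\Phi\theta+\frac12\theta_i^2\psi$. At $\theta=0$,

$$0=\partial J/\partial\theta_i=g^\top\Phi_i+\psi^\top\nabla_{\Phi_i}\Psi .$$

As $\psi$ is arbitrary, $g(\Phi)^\top\Phi_i=0$ and $\nabla_\Phi\Psi(V^\pi,\Phi)=0$, identically in $\Phi$. Differentiate both identities in $\Phi_i$ along $\psi$. The first shows that each of the two mixed terms in $\partial^2J/\partial\theta_i^2$ equals $-g^\top\psi$. The second shows that the term quadratic in $\psi$ vanishes. Hence

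$$0\le\partial^2J/\partial\theta_i^2=\Phi_i^\top(\nabla_V^2\Psi)\Phi_i+g^\top\psi-2g^\top\psi$$

for all $\psi$, which forces $g=0$. $\square$

The next lemma is a finite form of martingale representation (cf. Shafer & Vovk, 2001). Its one-step case is the argument behind Osband's principle (Osband, 1985).

**Lemma 2.** *Let $g$ be a real function on the episodes that extend $H_j$, with mean zero under every law that is fair from $H_j$. Then*

$$g(e)=\sum_{t=j}^{T-1}\eta(H_t)\,\delta_t,\qquad\text{where }\ \eta(H_t)=g(H_t,1)-g(H_t,0). \tag{8}$$

*Proof.* Let $u(H_t)=g(\bar H_t)$ for histories and $u(e)=g(e)$ for episodes. Closing at once is fair, so $u(H_j)=0$.

Fix $H_t$. An outcome $\omega$ of the next step is either a reward and a label, or a terminal reward. Let $\delta(\omega)$ be its TD error, and let $\Delta(\omega)=u(H_t,\omega)-u(H_t)$. Consider two laws that reach $H_t$ as in (F2). The first closes there. The second draws $\omega$ from a finitely supported law with $\mathbb E[\delta(\omega)]=0$, and then closes if the episode has not ended. Both laws are fair from $H_j$, so $\mathbb E[\Delta(\omega)]=0$.

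Point masses show that $\Delta=0$ when $\delta=0$. Two-point laws show that $\Delta/\delta$ is the same for any two outcomes whose errors have opposite signs. Both signs occur, so $\Delta=\eta(H_t)\delta$ for some number $\eta(H_t)$. Summing over $t$ gives the representation. Evaluating it at $(H_t,1)$ and $(H_t,0)$ identifies $\eta$. $\square$

Suppose that (8) holds for every $H_j$ and that $g$ is continuously differentiable. Then so is $\eta$. Since $\delta_t=0$ in $\bar H_t$, differentiating (8) with the rewards held fixed gives

$$\frac{\partial g}{\partial v_t}(\bar H_t)=\gamma\,\eta(H_{t-1})-\eta(H_t)\qquad(t\ge j), \tag{9}$$

where $\eta(H_{j-1})$ is read as $0$.

**Lemma 3.** *Every critical real statistic is a Monte Carlo loss.*

*Proof.* Let $g$ be critical and write $g_j=\partial g/\partial v_j$. Take any $H_j$ and any law that is fair from $H_j$. By (F1) and (F2), some problem with correct predictions has $H_j$ as a state and continues from it with that law. The derivative of $\mathbb E[g]$ in the prediction at this state is $\mathbb P(H_j)\,\mathbb E[g_j\mid H_j]$, and it vanishes. Lemma 2 gives

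$$g_j=\sum_{t\ge j}\eta_j(H_t)\,\delta_t .$$

Let $t>j$. On episodes of length $t+1$ we have $g_t=\eta_t(H_t)\delta_t$, and $\delta_t$ does not involve $v_j$. Thus $\partial g_t/\partial v_j$ vanishes at $\bar H_t$. By the symmetry of second derivatives, so does $\partial g_j/\partial v_t$. Now (9) gives $\eta_j(H_t)=\gamma\,\eta_j(H_{t-1})$. Setting $\kappa_j=-\eta_j(H_j)$ and using (2), we obtain

$$\frac{\partial g}{\partial v_j}=\kappa_j(H_j)\,(v_j-G_j). \tag{10}$$

The right side does not involve $v_t$ for $t>j$. By symmetry again, $(\partial\kappa_t/\partial v_j)(v_t-G_t)=0$ on all episodes. So $\kappa_t$ does not depend on earlier predictions.

It remains to remove $\xi$. Let $g^0$ be $g$ with every $\xi_t$ set to zero. In each problem the gradient of $\mathbb E[g]$ in $\xi$ vanishes at all points $(V^\pi,\xi)$. Hence $g-g^0$ has mean zero under every fair law, and it has the form (8) with $j=0$. By (10), its derivative in $v_t$ vanishes at every $\bar H_t$. Then (9) gives $\eta=0$, so $g=g^0$. Integrating (10) now yields (5). $\square$

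**Corollary 1.** *For a real statistic $g$, the objective $\mathbb E[g]$ is sound if and only if $g$ is a Monte Carlo loss with all $\kappa_t\ge0$.*

*Proof.* If it is sound, Lemmas 1 and 3 give (5). The second derivative in the prediction at the state $H_t$ is $\mathbb P(H_t)\kappa_t(v_t)$, which must be nonnegative. Conversely, condition on the trajectory up to $s_t$. The mean of the $t$-th term of (5) has derivative $\kappa_t(v)(v-V^\pi(s_t))$ in $v$, so it is least at $v=V^\pi(s_t)$. $\square$

Thus no correction computed from the rest of the episode can remove the bias of the squared TD error, short of turning it into a Monte Carlo loss. A useful sound objective that bootstraps must be nonlinear in the expectations, as (4) is.

To treat such objectives, define *test vectors* $h_t\in\mathcal X$ and an *expected TD update* $F$ by

$$h_{-1}=0,\qquad h_t=\gamma h_{t-1}-\frac{\partial f}{\partial v_t}(\bar H_t),\qquad F=\mathbb E\Big[\sum_t\delta_th_t\Big]. \tag{11}$$

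The vector $h_t$ is an eligibility trace, and depends only on $H_t$. A vector-valued statistic $\ell$ is called a Monte Carlo loss if $\langle\lambda,\ell\rangle$ is one for every $\lambda\in\mathcal X$.

**Theorem 1** (Classification). *Let $J$ satisfy A1 and be sound, or merely critical. There are a Monte Carlo loss $\ell$, which is an orthogonal projection of $f$, and a function $\Omega_0$ with the following property. For every problem, approximator and $\theta$ such that $z=\mathbb E[f]$ and $z-F$ lie in $O$,*

$$J(\theta)=\Omega_0(\mathbb E[\ell])+\langle F,QF\rangle,\qquad Q=\int_0^1u\,\nabla^2\Omega(z-uF)\,du. \tag{12}$$

The condition on $z-F$ is automatic if $O=\mathcal X$, and it holds wherever $J$ is defined and $F$ is small enough. It is also automatic for the MSPBE, where (11) gives $h_t=(\phi_t,0)$ and (12) returns (4). If $\Omega$ is quadratic, then $Q$ is constant. Conversely, a nondecreasing function of the objectives in Corollary 1 plus a positive semidefinite form in $F$ is sound, because $F=0$ when $V_\theta=V^\pi$.

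*Proof.* Let $\mathcal E$ be the set of means of $f$ under fair laws. It is convex. Let $\mathcal A$ be its closed affine hull. Let $W$ be the set of $\lambda\in\mathcal X$ for which $\langle\lambda,f\rangle$ is critical. Criticality says that $\lambda$ is orthogonal to certain derivatives of $\mathbb E[f]$, so $W$ is a closed subspace. Put $\ell=\Pi_Wf$, where $\Pi_W$ is the orthogonal projection. By Lemma 3, $\ell$ is a Monte Carlo loss.

*(a) $\nabla\Omega(y)\in W$ for $y\in\mathcal E\cap O$.* By (F1), $y$ is the mean of $f$ in a problem with correct predictions. Take any second problem with labels $(V^\pi,\xi)$ and mean $y'$. Let $\partial y'$ be the derivative of $y'$ in one entry of these tables. Form the disjoint union of the two problems, starting in the second with probability $\varepsilon$. For small $\varepsilon>0$ its mean lies in $O$, and criticality gives

$$\varepsilon\,\big\langle\nabla\Omega((1-\varepsilon)y+\varepsilon y'),\,\partial y'\big\rangle=0 .$$

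Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $\langle\nabla\Omega(y),f\rangle$ is critical.

*(b) $\nabla\Omega(y)\in W$ for $y\in\mathcal A\cap O$.* By continuity we may assume that $y$ lies in the affine hull $L$ of finitely many points of $\mathcal E$. By A1 we may include among them a point of $O$. Their convex hull then contains a nonempty relatively open subset of $L\cap O$. For $\lambda\perp W$, the analytic function $\langle\lambda,\nabla\Omega\rangle$ vanishes on that subset by (a). It therefore vanishes on the convex set $L\cap O$.

*(c) $F\perp W$.* Let $\lambda\in W$. Since $G_t=v_t$ in $\bar H_t$, (10) and (11) give $\langle\lambda,h_t\rangle=0$.

*(d) $z-F\in\mathcal A$.* Let $\lambda$ be such that $\langle\lambda,\cdot\rangle$ equals a constant $c$ on $\mathcal E$. Lemma 2 applies to $\langle\lambda,f\rangle-c$ with $j=0$. Comparing (9) with (11) shows that $\eta(H_t)=\langle\lambda,h_t\rangle$. Taking expectations in (8) gives $\langle\lambda,z-F\rangle=c$. A closed affine subspace is the intersection of the closed hyperplanes containing it, so $z-F\in\mathcal A$.

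Suppose that two points of $\mathcal A\cap O$ have the same projection onto $W$. By (b), $\Omega$ is constant on the segment between them. Hence there is a function $\Omega_0$ with

$$\Omega(y)=\Omega_0(\Pi_Wy)\qquad\text{for }y\in\mathcal A\cap O. \tag{13}$$

By (c) and (d), $\Omega(z-F)=\Omega_0(\mathbb E[\ell])$. By (b)–(d), $\langle\nabla\Omega(z-F),F\rangle=0$. Taylor's formula at $z-F$, with integral remainder, gives (12). $\square$

**Corollary 2.** *If in addition $J$ bootstraps, then $J^*=\Omega_0(\mathbb E[\ell])$ depends on neither the approximator nor $\theta$, and under the conditions of Theorem 1*

$$J(\theta)=J^*+\langle F,QF\rangle. \tag{14}$$

*Wherever $J$ is defined, $J(\theta)=J^*$ if $V_\theta=V^\pi$, if $F=0$, or if*

$$\mathbb E\Big[\sum_t\delta_t\,\big(f(H_t,1)-f(H_t,0)\big)\Big]=0. \tag{15}$$

*Proof.* For $\lambda\in W$, (10) gives $\partial^2\langle\lambda,f\rangle/\partial v_j\partial r_T=-\gamma^{T-1-j}\kappa_j(H_j)$. By (7), $\kappa_j=0$. So $\ell$ depends only on observations and rewards. This proves (14), and with it the first two cases. Under (15), repeat step (d) using the formula for $\eta$ in (8). This gives $z\in\mathcal A$, and (13) applies. $\square$

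This corollary identifies what a bootstrapping objective cannot see. We give three instances.

* Any predictor whose episodes have a fair law receives the same score as $V^\pi$. Such a predictor only has to be calibrated given its own labels and the past rewards. It need not be accurate.
* Suppose that $J$ is built from first and second moments of $(r,v,\phi,v',\phi')$, with primes denoting the next state. The test functions in (15) are then affine in $(v,\phi)$. For a network with a linear output unit and an output bias, $1$ and $v$ are linear combinations of the coordinates of $\phi$. So *every* TD solution receives the same score as $V^\pi$. Maei et al. (2009, Corollary 1) proved this for the MSPBE, and no sound combination of these moments avoids it.
* Suppose that $\mathcal X=\mathbb R^p$ and that episodes last one step. For fixed $\theta$, the condition $F=0$ consists of $p$ linear equations in $V^\pi-V_\theta$. With more than $p$ states it has arbitrarily large solutions.

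Minimality cannot be weakened to stationarity in $\theta$. Let $S=\mathbb E[\sum_t\delta_t^2]$ and, in the manner of Fletcher's (1970) penalty function, consider

$$S+\nabla S^\top(\Phi_\theta^\top A\Phi_\theta)^{-1}\,\mathbb E\Big[\sum_t\delta_t\phi_t\Big].$$

This objective satisfies A1 and bootstraps. It is stationary where $V_\theta=V^\pi$, because the Jacobian of (3) there is $-\Phi_\theta^\top A\Phi_\theta$. Yet it equals $S$ at every TD solution, and so it gives different scores to different calibrated predictors.

## 5 Convergence Analysis

Maei et al. (2009) prove convergence by showing that their algorithms track the gradient flow of $J$ within a compact set $C$. We now show where such a flow stays when a network starts from small weights. By a *network* we mean a feedforward network with an analytic activation function, such as tanh, and a linear output unit.

**Theorem 2** (Trapping near the zero predictor). *Let $J$ satisfy A1, be sound, bootstrap and be defined for all labels, and let $f$ not depend on the observations. Let $V_\theta$ be a network with at least $k$ hidden layers. Assume either that $\mathbb E[r_{t+1}\mid T>t,r_1,\ldots,r_t]=0$ for all $t$, or that $f$ is one-step and $\mathbb E[\sum_tr_t]=0$. Then $\theta=0$ is a global minimizer of $J$. Moreover, for every $\varepsilon>0$:*

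*(i) If $f$ is analytic, every solution of $\dot\theta=-\nabla J(\theta)$ that starts close enough to $0$ satisfies $\|V_\theta\|_D<\varepsilon$ for all time.*

*(ii) If every global minimizer of $J$ is a TD solution, and $C$ is compact, the same holds for every continuous path in $C$ that starts close enough to $0$ and on which $J$ never exceeds its initial value.*

The assumptions on the rewards do not make $V^\pi$ small, since the state may predict rewards that earlier rewards do not. The theorem covers the MSPBE with any positive ridge term, on every problem with centered rewards.

*Proof.* With $L$ hidden layers, $V_\theta(s)-V_\theta(s')=O(\|\theta\|^{L+1})$, because each of the $L+1$ weight matrices contributes a factor. As $L\ge k$, all states have $v=0$ and the same $\xi$ at $\theta=0$. Under the first assumption on the rewards, $h_t$ then depends only on $t$ and the past rewards, so $F=0$. Under the second, the test vector in (15) is constant, so (15) holds. By Corollary 2, $J(0)=J^*$. This is the value at the correct labels, so by soundness it is a lower bound on $J$.

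For (i), $J$ is analytic in $\theta$. A local minimizer of an analytic function is Lyapunov stable under its gradient flow (Absil & Kurdyka, 2006).

For (ii), we claim that $\|V_\theta\|_D$ is bounded away from zero on the TD solutions in $C$ with $V_\theta\ne0$. Otherwise the semianalytic set $Z$ of all TD solutions with $V_\theta\neq0$ has a point $\theta_0$ with $V_{\theta_0}=0$ in its closure. By the curve selection lemma (Łojasiewicz, 1965), there is an analytic curve $\theta(\tau)$ with $\theta(0)=\theta_0$ that lies in $Z$ for small $\tau>0$. Write $v(\tau)=V_{\theta(\tau)}=\tau^pg+O(\tau^{p+1})$, with $g\ne0$ and $p\ge1$.

Both $\dot v$ and $v$ lie in the range of $\Phi_{\theta(\tau)}$, the latter because the output unit is linear. So (3) gives

$$v^\top A(V^\pi-v)=0,\qquad\dot v^\top A(V^\pi-v)=0.$$

Differentiating the first equation and subtracting the second gives $v^\top A\dot v=0$. But the leading coefficient of $v^\top A\dot v$ is $p\,g^\top Ag$, which is positive by (1). This proves the claim.

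After decreasing $\varepsilon$, the compact set $\{\theta\in C:\|V_\theta\|_D=\varepsilon\}$ therefore contains no global minimizer. On it, $J\ge J^*+c$ for some $c>0$. Near $\theta=0$ we have $J<J^*+c$ and $\|V_\theta\|_D<\varepsilon$, so a path as in (ii) never reaches that set. $\square$

Least-squares Monte Carlo regression leaves the same neighborhood. Let $C$ be a ball about $0$, and suppose that $V_\theta^\top DV^\pi\ne0$ for some $\theta$. Start with a zero output layer. The gradient in that layer is a nonzero analytic function of the hidden weights. So for almost all hidden weights, projected gradient flow lowers $\|V_\theta-V^\pi\|_D^2$ below $\|V^\pi\|_D^2$. The error then tends to a critical value on the ball or on its boundary sphere. An analytic function has finitely many critical values on a compact set (Souček & Souček, 1972). The gain is therefore at least a fixed positive amount, however small the initial weights are. When episodes last one step, this flow is also that of TD(0).

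## 6 Objectives without soundness or smoothness

One might accept a small bias, or use an irregular formula, in order to escape Theorem 1. We now determine how much this can achieve, up to an absolute constant. In this section problems are continuing and stationary, the state space may be continuous, and $\|\cdot\|$ is the $L^2$ norm of the stationary distribution. An *$m$-step objective* is any function whatsoever of the joint law of the rewards, predictions and derivatives along $m$ consecutive transitions.

**Theorem 3** (The limit of $m$-step objectives). *Let $\gamma\in(0,1)$ and $m\ge1$.*

*(i) For truncated Monte Carlo regression, $J(\theta)=\mathbb E[(v_0-\sum_{t<m}\gamma^tr_{t+1})^2]$, every predictor that scores no worse than $V^\pi$ satisfies $\|V_\theta-V^\pi\|\le2\gamma^m\|V^\pi\|$.*

*(ii) There are a linear-Gaussian problem with $V^\pi\neq0$ and an approximator that represents both $V^\pi$ and a function $U$ with*

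$$\|U-V^\pi\|\ge0.3\,\gamma^m\|V^\pi\|,$$

*such that every $m$-step objective gives $U$ and $V^\pi$ the same score.*

*Proof.* For (i), $J$ equals $\|V_\theta-V_m\|^2$ plus a constant, where $V_m=V^\pi-\gamma^mP^mV^\pi$. Since $\|V_m-V^\pi\|\le\gamma^m\|V^\pi\|$, the triangle inequality gives the bound.

For (ii), let $q=\gamma^{2m}$ and $\sigma^2=1/(1-\gamma^2)$, and first assume that $q\le1/2$. Let $(y_t)$ be the centered stationary Gaussian Markov process with $\mathbb E[y_0y_j]=\sigma^2\gamma^{|j|}$. Put $a_t=y_{t-1}-\gamma y_t$. Then $\mathbb E[y_0a_t]=\gamma^{t-1}$ for $t\ge1$ and $\mathbb E[y_0a_t]=0$ for $t\le0$. It follows that the $a_t$ are independent standard normal variables. Let $(\nu_t)$ be another such sequence, independent of $(y_t)$, and set

$$r_t=a_t+\nu_t,\qquad w_t=a_t-\nu_t,\qquad s_t=(y_t,\ldots,y_{t+m},\,w_{t-m+1},\ldots,w_t).$$

This is a Markov reward process. We have $V^\pi(s_t)=y_t$, since $r_{t+1}+\gamma y_{t+1}-y_t=\nu_{t+1}$. The sequences $(r_t)$ and $(w_t)$ are independent white noises of variance $2$. For constants $b$ and $c$ to be chosen, define

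$$U(s_t)=y_t-cX_t+\tfrac b2Y_t,\qquad X_t=\gamma^my_{t+m},\qquad Y_t=\sum_{i=1}^m\gamma^{2m-i}w_{t+1-i}.$$

For $0\le t\le m$, both $X_t$ and $Y_t$ are uncorrelated with $r_1,\ldots,r_m$. So within a segment, $U$ and $V^\pi$ have the same covariances with the rewards. For $0\le j\le m$ we have $\mathbb E[X_0Y_j]=\mathbb E[Y_0X_j]=0$, and

$$\begin{aligned}
\mathbb E[X_0X_j]&=\sigma^2q\,\gamma^j,\\
\mathbb E[y_0X_j+X_0y_j]&=\sigma^2q\,(\gamma^j+\gamma^{-j}),\\
\mathbb E[y_0Y_j+Y_0y_j]&=\textstyle\sum_{i=1}^j\gamma^{2m+j-2i}=\sigma^2q\,(\gamma^{-j}-\gamma^j),\\
\mathbb E[Y_0Y_j]&=2\textstyle\sum_{i=1}^{m-j}\gamma^{4m-j-2i}=2\sigma^2q\,(\gamma^j-q\gamma^{-j}).
\end{aligned}$$

Therefore

$$\mathbb E[U(s_0)U(s_j)]-\mathbb E[y_0y_j]=\frac{\sigma^2q}{2}\Big\{\big(b(1-qb)-2c\big)\gamma^{-j}+\big(b(b-1)-2c(1-c)\big)\gamma^j\Big\}.$$

Take $c=b(1-qb)/2$, which removes the first coefficient. The second vanishes if $(1-c)(1-qb)=b-1$. At $b=1$ the left side is positive and the right side is zero. At $b=2$ the left side is $2q(1-2q)$, which is less than $1$. So there is a solution $b\in(1,2)$.

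With this choice, the segment $(U(s_0),r_1,\ldots,r_m,U(s_m))$ has the same covariance as the segment formed with $V^\pi$. Both are centered and Gaussian, so they have the same law. On the other hand, $\|V^\pi\|^2=\sigma^2$ and

$$\|U-V^\pi\|^2\ge\tfrac{b^2}4\,\mathbb E[Y_0^2]\ge\tfrac12\sigma^2q(1-q).$$

As $q\le1/2$, the relative error is at least $\gamma^m/2$.

If $\gamma^{2m}>1/2$, apply the construction with the least $m'$ for which $q=\gamma^{2m'}\le1/2$. Then $m'>m$, so the $m$-step segments still have the same law. Also $q>1/4$, because $\gamma^2>1/2$. The relative error is then at least $\sqrt{3/32}>0.3$.

Finally, let $V_\theta=V^\pi+\chi(\theta_1)(U-V^\pi)$, where $\chi$ is smooth, equals $0$ near $0$ and equals $1$ near $1$. All derivatives vanish at $\theta_1=0$ and at $\theta_1=1$, so the two segments agree in law with the derivatives included. $\square$

To guarantee relative error $\varepsilon$, an objective of this kind must therefore examine at least $\log(0.3/\varepsilon)/\log(1/\gamma)$ steps. Discarding the tail of the return, with no bootstrapping at all, succeeds as soon as $m\ge\log(2/\varepsilon)/\log(1/\gamma)$.

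The obstacle lies in scoring one predictor at a time. Single transitions do distinguish $U$ from $V^\pi$ when the two are evaluated together, as in the tournaments of Xie and Jiang (2021). With the test function $V^\pi-U$, the expected TD update of $V^\pi$ is zero, while that of $U$ is at least $(1-\gamma)\|V^\pi-U\|^2$.

## 7 Conclusions and future work

We have shown that Monte Carlo losses and projected Bellman errors are the only ingredients of a sound objective for value prediction, among analytic functions of expected episode statistics. An objective that bootstraps keeps only the second ingredient. It then gives the same score to all predictors that pass its tests, and when those tests come from the network itself, descent from small weights is trapped. The bound of Theorem 3 shows that allowing bias or irregularity gains at most a constant factor over truncating the return.

The hypotheses also indicate where better methods may be found. Theorem 1 does not cover an inner maximization over a nonlinear class (Dai et al., 2018; Patterson et al., 2022), objectives that jointly fit a model, or sequences of objectives with moving targets. Theorems 2 and 3 do not cover test functions computed directly from the observations, such as kernels. A natural next step is to classify objectives that take two predictors as arguments, and to determine whether any of them gives a convergent algorithm whose cost per step is linear in the number of parameters.

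## Footnotes

[1] An approximator may distinguish states that have equal observations. Requiring it to be a function of the observation gives the same notion of soundness, because the observations can be perturbed to be distinct and $J$ is continuous in them.
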